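# The Price of Unknown Ages in Forecast Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver must combine $n$ Bayesian forecasts of a target with $K$ possible values. The forecasts use features of different ages, and the freshest one is the best, but the receiver is not told the ages. This is robust aggregation of Blackwell-ordered experts, whose published solution covers two experts and a binary target under quadratic loss. We solve the problem under logarithmic loss for all $n$ and $K$, up to an absolute additive constant. The minimax regret is $\log N-\log\log N+O(1)$, where $N=\min\{n,1+\log K\}$. The lower bound uses a Markov chain whose freshest forecast exactly imitates a stale one. The upper bound uses a consistency test on triples of forecasts. Both averaging and normalized maximum likelihood miss the optimum by an unbounded amount. The leading term persists when the features are only approximately Markov.

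## I. Introduction

Forecasts of weather, energy output and traffic are often available from several providers. Even when every provider uses the correct model, the forecasts disagree, because some rely on older data than others. A user who knew which forecast was freshest would follow it. Often, however, the user sees only the forecasts.

The staleness of data is measured by its *age of information* [1]. Shisher, Qin, Yang, Yan and Sun [2] expressed the least achievable forecasting loss as a conditional entropy that depends on the age. They expanded it into a telescoping sum of conditional mutual informations, and showed that it is nearly monotone when the data are nearly Markov. They also observed that withholding the age from a predictor can raise the loss. We use this viewpoint to answer a question in robust forecast aggregation.

That subject was initiated by Arieli, Babichenko and Smorodinsky [3]. An aggregator sees one forecast from each expert, has no past outcomes, and does not know the joint distribution. One of their two basic models is that of *Blackwell-ordered* experts, whose information is nested in an unknown order. For two such experts, a binary target and quadratic loss, they found the minimax regret to be $(5\sqrt5-11)/8$. Chen, Peng and Tang [4] extended this value to two unknown latent states. Other work treats conditionally independent signals [3]–[5] and substitutable signals [6].

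How much must an aggregator lose with many ordered experts and many outcomes? The question continues [3], although we do not attribute it to that paper as a stated conjecture. Under logarithmic loss, standard arguments give the upper bound $\log\min\{n,K\}$ [7], which does not use the ordering. We know of no better upper bound, and of no lower bound that grows with $n$ or $K$. Our results are the following.

- We determine the minimax regret $R(n,K)$. Uniformly over all $n,K\ge2$,
$$R(n,K)=\log N-\log\log N+O(1),\qquad N=\min\{n,\,1+\log K\}.\tag{1}$$
Thus the ordering reduces the dependence on $K$ exponentially, but saves only $\log\log n$ in the dependence on $n$.
- We give an instance-dependent bound. Up to a constant, unknown ages cost at most $\log(1+I)$, where $I$ is the gap in loss between the stalest and freshest features.
- We show that the leading term of (1) remains achievable for approximately Markov features.

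## II. System Model

A target $Y$ takes values in a set $\mathcal Y$ of size $K$. There are $n$ features $X_1,\ldots,X_n$, indexed from stalest to freshest, with finite alphabets of any size. Write $X^i=(X_1,\ldots,X_i)$ and $\mathcal F_i=\sigma(X^i)$. Transmitter $i$ sends the forecast
$$P_i(y)=\Pr(Y=y\mid X_i),\qquad y\in\mathcal Y.$$
Except in Theorem 1(c), we assume that
$$Y\leftrightarrow X_i\leftrightarrow X^{i-1}\quad\text{is a Markov chain for every } i.\tag{2}$$
Then $P_i(y)=\Pr(Y=y\mid\mathcal F_i)$, so $P_1(y),\ldots,P_n(y)$ is a martingale. Replacing $X_i$ by $X^i$ changes no forecast. Hence (2) is the nested-information model of [3] with $n$ experts.

The receiver knows $n$ and $\mathcal Y$. It sees the list $(P_{\sigma(1)},\ldots,P_{\sigma(n)})$, where $\sigma$ is an unknown permutation. An *aggregation rule* maps this list to a distribution $Q$ on $\mathcal Y$. Its *regret* is
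$$\mathbb E[-\log Q(Y)]-H(Y\mid X_n)=\mathbb E\,D(P_n\|Q).\tag{3}$$
By (2), the benchmark $H(Y\mid X_n)$ is also the loss of a predictor that knows the model and all the features. The minimax regret $R(n,K)$ is the infimum over rules of the supremum of (3) over $\sigma$ and all joint distributions satisfying (2).

Logarithms are natural, and $N$ is always as in (1). For a distribution $p$ and a nonnegative measure $\nu$ on $\mathcal Y$, we write
$$D(p\|\nu)=\sum_y p(y)\log\frac{p(y)}{\nu(y)},\qquad |\nu|=\sum_y\nu(y).$$
The function $D(p\|\nu)$ is convex and non-increasing in $\nu$.

## III. Aggregation from an Information Theoretic Perspective

### A. The Number of Distinct Forecasts

Let $(p_1,\ldots,p_n)$ be any ordered list of distributions. Its *checkpoints* are $t_1=1$ and
$$t_{j+1}=\min\{t>t_j: D(p_t\|p_{t_j})>1\},$$
for as long as such a $t$ exists. Let $\ell$ be their number. If $t$ is the last checkpoint with $t\le c$, then $D(p_c\|p_t)\le1$.

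The telescoping expansion of [2], applied along these random ages, bounds $\ell$.

**Lemma 1.** *For the true ordering $(P_1,\ldots,P_n)$,*
$$\mathbb E\,\ell\le 1+H(Y\mid X_1)-H(Y\mid X_n).$$
*Since also $\ell\le n$, we have $\mathbb E\,\ell\le N$.*

*Proof.* See Appendix A.

### B. The Information Carried by the Ages

Suppose that $W$ contains everything the receiver sees, and that a further variable $J$ identifies the freshest forecast. As in [2], the cost of withholding $J$ is a difference of conditional entropies. Applying the chain rule in both orders gives
$$H(Y\mid W)-H(Y\mid W,J)=H(J\mid W)-H(J\mid W,Y).\tag{4}$$
The regret is therefore large if the freshest forecast is hard to identify before $Y$ is revealed and easy to identify afterwards.

## IV. Impact of Unknown Ages on Forecast Aggregation

### A. Regret of Two Simple Rules

The *envelope rule* is Shtarkov's normalized maximum likelihood distribution [8]:
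$$Q_{\rm env}(y)=\frac{\max_iP_i(y)}{S},\qquad S=\sum_y\max_iP_i(y).$$
The *net rule* follows the covering method of Yang and Barron [9]. It selects a smallest sublist such that every reported $p$ has $D(p\|q)\le1$ for some selected $q$. It then outputs the average of that sublist.

**Theorem 1.**

*(a) Under (2), the envelope rule has regret at most $\log N$.*

*(b) Under (2), the net rule has regret at most $1+\log\big(1+H(Y\mid X_1)-H(Y\mid X_n)\big)$.*

*(c) For arbitrary features, let $\mathcal E=\sum_i I(Y;X^{i-1}\mid X_i)$. Then*
$$\mathbb E[-\log Q_{\rm env}(Y)]\le\min_iH(Y\mid X_i)+\log\min\{n,\ 2(1+\log K+\mathcal E)\}.$$

*Proof.* See Appendix A.

Without (2), a stale feature can beat a fresh one [2], so part (c) compares with the best age. If each chain in (2) is an $\epsilon$-Markov chain in the $\chi^2$ sense used in [2], then $\mathcal E\le n\epsilon^2$, because KL divergence is at most $\chi^2$-divergence. The bound remains $\log N+O(1)$ whenever $\mathcal E=O(\log K)$.

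### B. Regret That No Rule Can Avoid

One might hope to recognize the freshest forecast as the most concentrated one. The next theorem limits every such method.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n,K\ge2$,*
$$R(n,K)\ge\log N-\log\log N-C.$$

*Proof.* See Appendix B.

In the construction, $Y$ copies a random string up to a hidden position. Successive features reveal more of the string, and their forecasts grow sharper. The freshest feature reveals that the copying probably stopped earlier than they assumed. The hidden position is distributed so that the resulting posterior is exactly the forecast that a stale feature would have produced.

### C. An Optimal Rule

The term $-\log\log N$ in Theorem 2 is attained.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $n,K\ge2$,*
$$R(n,K)\le\log N-\log\log N+C.$$

*Proof.* See Appendix C.

Theorems 2 and 3 prove (1). The rule in Theorem 3 examines every ordering of the list and discards those that violate certain martingale inequalities. Each surviving ordering nominates its last forecast as the freshest. Two very different nominees may both be plausible. Three cannot be, unless one of them can be predicted cheaply from the other two and their orderings. The minimax theorem converts this fact about triples into one distribution that is close to every nominee.

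## V. Case Studies

The following examples are exact calculations.

### A. Equal-Weight Averaging

Let $Y$ be uniform, let $X_n=Y$, and let the other features be constant. The average forecast has regret $\log\frac{nK}{n+K-1}$. For $n\ge K$ this is at least $\log(K/2)$, whereas the minimax regret is of order $\log\log K$.

### B. The Envelope Rule

Let $L=\lfloor N-1\rfloor$ and let $Y$ be uniform on $\{0,1\}^L$. Take the prefixes of $Y$ of lengths $0,\ldots,L$ as features, repeating the empty prefix if needed. Then $S=1+L/2$, and the envelope rule has regret $\log(1+L/2)$. It exceeds the minimax regret by $\log\log N-O(1)$.

### C. Trajectory Forecasts

Let $Y$ be a trajectory of $h$ steps over a fixed alphabet of size $k\ge2$, and let $n\ge1+h\log k$. By (1), the minimax cost of unknown ages is $\log h-\log\log h+O(1)$ for the whole trajectory, however many forecasts are received.

## VI. Conclusion

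We have found the minimax logarithmic regret for aggregating Blackwell-ordered forecasts, for any number of forecasts and outcomes, up to an additive constant. We have not optimized that constant. The optimal rule enumerates orderings, whereas the envelope rule attains the leading term in $O(nK)$ time. Whether a polynomial-time rule attains the second term remains open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Put $\tau_j=t_j$ for $j\le\ell$, and $\tau_j=n$ for $\ell<j\le n$. These are stopping times with $\tau_1=1$ and $\tau_n=n$. Since $P_{\tau_j}$ is the conditional law of $Y$ given $\mathcal F_{\tau_j}$,
$$\mathbb E\,\ell-1\le\sum_{j<n}\mathbb E\,D(P_{\tau_{j+1}}\|P_{\tau_j})=\sum_{j<n}\mathbb E\log\frac{P_{\tau_{j+1}}(Y)}{P_{\tau_j}(Y)}=H(Y\mid X_1)-H(Y\mid X_n).\qquad∎$$

We will use Ville's inequality [10]. For a nonnegative supermartingale $(\xi_t)$, a stopping time $s$ and $\lambda>0$, it states that
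$$\Pr\Big(\max_{t\ge s}\xi_t\ge\lambda\,\Big|\,\mathcal F_s\Big)\le\xi_s/\lambda.$$
Stopping times may be infinite. Statements conditional on $\mathcal F_s$ are made on the event $\{s\le n\}$.

**Lemma 2.** *Assume (2), and let $s$ be a stopping time.*

*(a) $\mathbb E S\le N$.*

*(b) For $\Gamma\ge1$,*
$$\mathbb E\Big[\sum_y\min\big\{\max_{t\ge s}P_t(y),\,\Gamma P_s(y)\big\}\,\Big|\,\mathcal F_s\Big]\le1+\log\Gamma.$$

*(c) Let $(\xi_t)_{t\le n}$ be a nonnegative supermartingale in any filtration, with $s$ a stopping time of that filtration. Let $\alpha>0$ and $\Lambda\ge1$. Given the past at time $s$, the following event has probability at most $6N/\Lambda$: there exist $s\le i\le j\le n$ with $\xi_j>\Lambda\xi_i$ and $\alpha\le\xi_j\le\alpha KN$.*

*Proof.* For $0<p\le u$,
$$\int_0^u\min\{1,p/\lambda\}\,d\lambda=p\,(1+\log(u/p)).$$
Combine this with Ville's inequality and sum over $y$. Taking $p=P_s(y)$ and $u=\Gamma p$ gives (b). Taking $p=P_1(y)$ and $u=1$ gives $\mathbb ES\le1+H(Y\mid X_1)\le1+\log K$, a form of Doob's $L\log L$ bound. Since $S\le n$, (a) follows.

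For (c), apply Ville's inequality from each fixed $i$. A union bound gives $n/\Lambda$, which suffices if $N=n$.

Otherwise $N=1+\log K$. Cover $[\alpha,\alpha KN]$ by at most $1+\log_2(KN)\le3N$ intervals of the form $[\lambda,2\lambda)$. If $\xi_j$ lies in such an interval, then the process falls below $2\lambda/\Lambda$ and later reaches $\lambda$. By Ville's inequality from the first such fall at or after $s$, this has probability at most $2/\Lambda$. Summing over the intervals proves (c). ∎

**Proof of Theorem 1.** Part (a): We have $Q_{\rm env}\ge P_i/S$ for every $i$. The regret is therefore at most $\mathbb E\log S\le\log N$.

Part (b): The checkpoints form an eligible sublist, so the selected sublist has at most $\ell$ members. Thus $D(P_n\|Q)\le1+\log\ell$. Apply Jensen's inequality and Lemma 1.

Part (c): Let $\hat P_i$ be the conditional law of $Y$ given $X^i$. Pointwise,
$$P_i\le2\hat P_i+2\Big(\sqrt{P_i}-\sqrt{\hat P_i}\Big)^2.$$
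Moreover, $\sum_y\big(\sqrt{P_i(y)}-\sqrt{\hat P_i(y)}\big)^2\le D(\hat P_i\|P_i)$, and this divergence has expectation $I(Y;X^{i-1}\mid X_i)$. The features $X^1,\ldots,X^n$ satisfy (2), so Lemma 2(a) applies to the $\hat P_i$. Hence $\mathbb ES\le2(1+\log K)+2\mathcal E$. Also $S\le n$. Conclude as in part (a). ∎

## Appendix B: Proof of Theorem 2

Since $R(n,K)\ge0$, we may assume that $N$ exceeds a large absolute constant. Set
$$w=\lceil\log N\rceil,\qquad M=\lfloor(N-1)/w\rfloor,\qquad L=wM.$$
Then $M\ge N/(4\log N)$, $L+1\le n$ and $2^L\le K$. We regard $\{0,1\}^L$ as a subset of $\mathcal Y$.

**Step 1: The target.** Divide the *levels* $1,\ldots,L$ into $w$ consecutive blocks of size $M$. Level $k$ lies in block $r(k)=\lceil k/M\rceil$. Mark each level $l$ independently with probability $2/(L+2-l)$. In particular, level $L$ is always marked. Define

- $F$, the first marked level;
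- $V=r(F)$, its block;
- $J$, the last marked level in block $V$.

A telescoping product gives
$$\Pr(F=l)=\frac{2(L+1-l)}{L(L+1)}.\tag{5}$$

We claim that
$$\Pr(J\ne F)\le12/w.\tag{6}$$
Condition on $F=l$ and put $a=L+1-l$. If $a\ge2M$, each of the next $M-1$ levels is marked with probability at most $4/a$. By (5), these values of $l$ contribute at most $8M/L$ to $\Pr(J\neq F)$. The values with $a<2M$ have total probability at most $4M^2/L^2\le4M/L$. This proves (6).

Let $Z$ be uniform on $\{0,1\}^L$ and independent of the marks. The first $F$ bits of $Y$ equal those of $Z$, and its other bits are fresh fair coins. Let $U_k$ be the uniform distribution on strings that begin with $Z_1,\ldots,Z_k$.

**Step 2: The features.** Define
$$\Xi_k=\big(Z_1,\ldots,Z_k,\ \min\{V,r(k)\}\big)\quad(1\le k\le L),\qquad \Xi_{L+1}=(Z,J).$$
Each feature is a function of the next, so (2) holds.

Given $Z_1,\ldots,Z_k$ and $F=l$, the law of $Y$ is $U_{\min\{l,k\}}$. If $r(k)\le V$, the forecast from $\Xi_k$ is therefore
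$$\Pi_k=\sum_l\Pr\big(F=l\mid V\ge r(k)\big)\,U_{\min\{l,k\}}.$$
If $r(k)>V$, the forecast is $\bar\Pi=\sum_l\Pr(F=l\mid V)\,U_l$.

The forecast from the freshest feature $\Xi_{L+1}$ is exactly $\Pi_J$. To see this, note that $\{J=k\}$ is the following event: earlier blocks have no mark, level $k$ is marked, and later levels in its block are unmarked. It places no condition on the levels of block $r(k)$ that precede $k$. Given $J=k$, the variable $F$ is thus the first marked one among those levels, or $k$ if none is marked. Given $V\ge r(k)$, the variable $\min\{F,k\}$ has the same description, and hence the same law.

**Step 3: Random ages.** Independently of all the above, draw $G=(G_1,\ldots,G_L)$ uniformly from the nonnegative integer vectors with sum $L$. The instance consists of $n-L-1$ constant features, $G_k$ copies of $\Xi_k$ for each $k\le L$, and one copy of $\Xi_{L+1}$. Draw $\sigma$ uniformly and independently. Every value of $(G,\sigma)$ gives a valid instance, so it suffices to bound the average regret from below.

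Let $G'=G+e_J$, where $e_J$ is the $J$-th unit vector, and let $W=(Z,V,G')$. The received list contains

- $n-L-1$ copies of the prior;
- $G'_k$ copies of $\Pi_k$ for each $k$ with $r(k)\le V$;
- $\sum_{k:\,r(k)>V}G'_k$ copies of $\bar\Pi$.

This multiset is a function of $W$, and the list is a uniformly random arrangement of it. The list is therefore independent of $Y$ given $W$, and every rule has expected loss at least $H(Y\mid W)$.

Because $G$ is independent of $(Y,Z,J)$, the benchmark is $H(Y\mid Z,J)=H(Y\mid W,J)$. By (4),
$$R(n,K)\ge H(J\mid W)-H(J\mid W,Y).\tag{7}$$

**Step 4: The two entropies.** Fano's inequality [11], together with (6) and $\log L\le w$, gives
$$\max\{H(F\mid J),\,H(J\mid F)\}\le\log2+\Pr(J\ne F)\log L\le\log2+12.$$
The vector $G'$ has sum $L+1$, and $H(G'\mid J)=H(G)$. Counting vectors gives
$$I(J;G')\le\log\binom{2L}{L-1}-\log\binom{2L-1}{L-1}=\log\frac{2L}{L+1}\le\log2.$$
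Since $Z$ is independent of $(J,V,G')$, it follows that $I(J;W)\le\log w+\log2$. By (5), $H(F)\ge\log(L/2)$. Hence
$$H(J\mid W)\ge H(F)-H(F\mid J)-I(J;W)\ge\log M-3\log2-12.$$

Let $F'$ be the length of the longest common prefix of $Y$ and $Z$. Then $F'-F$ is a nonnegative integer with mean at most $1$, so its entropy is at most $2\log2$. Since $F'$ is a function of $(Y,Z)$,
$$H(J\mid W,Y)\le H(F\mid Y,Z)+H(J\mid F)\le3\log2+12.$$
Substituting both bounds into (7) gives $R(n,K)\ge\log M-29$. The theorem follows from $M\ge N/(4\log N)$. ∎

## Appendix C: Proof of Theorem 3

Set
$$\Lambda=N^3,\qquad\phi=\frac1{KN},\qquad B=\lceil\sqrt N\rceil,\qquad\beta=\tfrac14\log N.$$
We say that a measure $\nu$ *covers* a distribution $p$ if $D(p\|\nu)\le2$. For distributions $p$ and $q$, let
$$A(p,q)=\{y:\ p(y)>\Lambda q(y)\ \text{ and }\ p(y)\ge\phi\}.$$
The definitions in Steps 1 and 2 apply to any ordered list $(p_1,\ldots,p_n)$. The receiver can therefore evaluate them on every ordering of the list it sees.

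**Step 1: Admissible orderings.** Call an outcome $y$ *regular* if $p_t(y)\ge\phi$ for all $t$, and $p_j(y)\ge p_i(y)/\Lambda$ for all $i\le j$. Call the ordering *admissible* if

- **(A1)** the regular outcomes have $p_n$-probability at least $3/4$;
- **(A2)** $p_b\big(A(p_n,p_c)\big)\le1/2$ for all $b\le c$.

**Lemma 3.** *The true ordering is admissible with probability at least $1-40/N$.*

*Proof.* For each $y$, let $\tau$ be the first time that $P_t(y)<\phi$. Then
$$\Pr(Y=y,\ \tau\le n)=\mathbb E\big[P_\tau(y)\mathbf 1\{\tau\le n\}\big]\le\phi.$$
Summing over $y$ gives $\Pr(\min_tP_t(Y)<\phi)\le1/N$.

The process $1/P_t(Y)$ is a supermartingale in the filtration $\mathcal F_t\vee\sigma(Y)$. Indeed, by Bayes' rule,
$$\mathbb E\Big[\frac1{P_{t+1}(y)}\,\Big|\,\mathcal F_t,\,Y=y\Big]=\frac{\Pr(P_{t+1}(y)>0\mid\mathcal F_t)}{P_t(y)}\le\frac1{P_t(y)}.$$
Lemma 2(c) with $\alpha=1$ now shows that $Y$ is irregular with probability at most $1/N+6/N^2\le7/N$. This probability is the expected $P_n$-mass of the irregular outcomes. By Markov's inequality, (A1) fails with probability at most $28/N$.

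For (A2), define
$$g(y)=\max\{P_b(y):\ y\in A(P_n,P_c)\text{ for some }c\ge b\},$$
where an empty maximum is $0$. Fix $\lambda>0$, and let $s$ be the first time that $P_t(y)>\lambda$. If $g(y)>\lambda$, then $s\le n$, and the event in Lemma 2(c) occurs with $\xi_t=P_t(y)$ and $\alpha=\phi$. Therefore
$$\Pr(g(y)>\lambda)\le\frac6{N^2}\Pr\Big(\max_tP_t(y)>\lambda\Big).$$
Integrating over $\lambda$ and summing over $y$ gives $\mathbb E\sum_yg(y)\le6\,\mathbb ES/N^2\le6/N$. If (A2) fails, then $\sum_yg(y)>1/2$. This has probability at most $12/N$. ∎

**Step 2: The cost of an ordering.** Group the $\ell$ checkpoints into $m=\lceil\ell/B\rceil$ consecutive groups of at most $B$. Put $s_i=t_{(i-1)B+1}$ for $i\le m$, and $s_{m+1}=n+1$. *Window* $i$ consists of the positions $s_i\le c<s_{i+1}$.

Let $\nu_i$ be the sum of the forecasts at the checkpoints in window $i$. It has mass at most $B$, and it covers every forecast in that window.

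For a position $c$ in window $i\ge2$, define
$$T_c=\Big\{y:\ \max_{s_{i-1}\le t\le c}p_t(y)\le\Lambda^3p_{s_{i-1}}(y)\Big\},\qquad d_c=p_c(T_c).$$
Thus $T_c$ contains the outcomes whose probability has not grown much since the previous window began. Call $c$ *stalled* if $p_n(T_c)\ge1/4$. For $2\le i\le m$, put
$$\theta_i=\max\{e^{-\beta d_c}:\ c\text{ is a stalled position in window }i\},$$
$$\eta_i(y)=e^\beta\min\Big\{\max_{t\ge s_{i-1}}p_t(y),\ \Lambda^3p_{s_{i-1}}(y)\Big\},$$
with $\theta_i=0$ if the window has no stalled position. Let
$$\nu=\sum_{i=2}^m(\theta_i\nu_i+\eta_i).$$
The *cost* of the ordering is $|\nu|+3B$.

**Lemma 4.**

*(a) For every ordering, $\nu$ covers $p_c$ at each stalled position $c$.*

*(b) Suppose that the ordering is admissible, that $c$ lies in window $i$ and is not stalled, and that $b$ lies in window $i-2$ or earlier. Then $p_n\big(A(p_c,p_b)\big)>1/2$.*

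*(c) The true ordering has expected cost at most $C_1N/\log N$, where $C_1$ is an absolute constant.*

*Proof.* Part (a): Let $t$ be the last checkpoint with $t\le c$. We have $\nu\ge e^{-\beta d_c}p_t$ everywhere, and $\nu\ge e^\beta p_c$ on $T_c$. Hence
$$D(p_c\|\nu)\le\sum_{y\notin T_c}p_c(y)\log\frac{p_c(y)}{p_t(y)}+\beta d_c(1-d_c)-\beta d_c.$$
The same sum taken over $y\in T_c$ is at least $p_c(T_c)-p_t(T_c)\ge-1$. Since $D(p_c\|p_t)\le1$, the displayed sum is at most $2$. The other two terms add up to $-\beta d_c^2\le0$.

Part (b): The regular outcomes outside $T_c$ have $p_n$-probability greater than $3/4-1/4=1/2$. For each such $y$, some $t\in[s_{i-1},c]$ has $p_t(y)>\Lambda^3p_{s_{i-1}}(y)$. Regularity gives $p_c(y)\ge\phi$ and
$$p_c(y)\ge p_t(y)/\Lambda>\Lambda^2p_{s_{i-1}}(y)\ge\Lambda p_b(y).$$
So $y\in A(p_c,p_b)$.

Part (c): Set $\theta_i=0$ and $\eta_i=0$ for $i>m$. Fix $i\ge2$ and $\delta\ge0$. Let $\tau$ be the first position $c$ in window $i$ with $d_c\le\delta$. Whether $c$ lies in window $i$ is determined by $\mathcal F_c$, and so are $T_c$ and $d_c$. Hence $\tau$ is a stopping time, and
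$$\mathbb E\big[P_n(T_\tau)\mathbf 1\{\tau\le n\}\big]=\mathbb E\big[d_\tau\mathbf 1\{\tau\le n\}\big]\le\delta\Pr(m\ge i).$$

Suppose that a stalled $c$ in window $i$ has $d_c\le\delta$. Then $\tau\le c$ and $T_c\subseteq T_\tau$, so $P_n(T_\tau)\ge1/4$. By Markov's inequality,
$$\Pr(\theta_i\ge e^{-\beta\delta})\le4\delta\Pr(m\ge i).$$
Integrating against $\beta e^{-\beta\delta}\,d\delta$ gives $\mathbb E\,\theta_i\le(4/\beta)\Pr(m\ge i)$.

Lemma 2(b), applied at $s_{i-1}$, gives
$$\mathbb E|\eta_i|\le N^{1/4}(1+9\log N)\Pr(m\ge i-1).$$
By Lemma 1, $\mathbb E\,m\le N/B+1\le2\sqrt N$. Also $B\le2\sqrt N$. Summing over $i$, the expected cost is at most
$$\frac{64N}{\log N}+2N^{3/4}(1+9\log N)+6\sqrt N\le\frac{C_1N}{\log N}.\qquad∎$$

**Step 3: One distribution for all nominees.** Fix the received list $(q_1,\ldots,q_n)$ and a number $z>0$. Let $\mathcal C_z$ be the set of indices that come last in some admissible ordering of cost at most $z$.

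**Lemma 5.** *There is a distribution $Q_z$, depending only on the list and on $z$, such that $D(q_c\|Q_z)\le4+\log z$ for every $c\in\mathcal C_z$.*

*Proof.* If $\mathcal C_z$ is empty, take any distribution. Otherwise, fix one such ordering $\sigma_a$ for each $a\in\mathcal C_z$.

For $a,b\in\mathcal C_z$, define a measure $\nu_{ab}$ from the ordering $\sigma_a$. It is the sum of the measure $\nu$ of that ordering and the measures $\nu_i$ of the window containing $b$ and the adjacent windows. Then $0<|\nu_{ab}|\le z$, and $\nu_{ab}$ covers $q_b$.

*Claim. Any three elements of $\mathcal C_z$, possibly with repetition, can be named $a,b,c$ so that $\nu_{ab}$ covers $q_c$.*

Suppose that the claim fails for some triple. Its elements are distinct, since $\nu_{ab}$ covers $q_b$. In the ordering of any one of them, the other two lie in windows whose indices differ by at least two. By Lemma 4(a), neither of those two is stalled.

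For an arrangement $u,v,x$ of the triple, write $[u,v,x]$ if $u$ precedes $v$ in $\sigma_x$. If $[u,v,x]$ holds, then (A2) for $\sigma_x$ gives
$$q_u\big(A(q_x,q_v)\big)\le1/2.$$
If $[v,x,u]$ holds, then Lemma 4(b) for $\sigma_u$ gives
$$q_u\big(A(q_x,q_v)\big)>1/2.$$
So the two statements cannot both hold. Since $\sigma_u$ must place one of $v$ and $x$ before the other,
$$[u,v,x]\ \Longrightarrow\ [x,v,u].\tag{8}$$

Name the elements so that $[b,c,a]$ holds. By (8), $[a,c,b]$ holds too. There are two possibilities for $\sigma_c$.

- If $[a,b,c]$ holds, then (8) gives $[c,b,a]$, which contradicts $[b,c,a]$.
- If $[b,a,c]$ holds, then (8) gives $[c,a,b]$, which contradicts $[a,c,b]$.

This proves the claim.

We finish with a zero-sum argument of the kind used for maximal lotteries [12]. Draw $a,b,c$ independently from any distribution $\pi$ on $\mathcal C_z$. By the claim and symmetry, $\nu_{ab}$ covers $q_c$ with probability at least $1/6$. Hence some fixed $\nu_{ab}$ covers a set of nominees of $\pi$-probability at least $1/6$.

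By von Neumann's minimax theorem for finite games, there is a distribution $\omega$ on pairs $(a,b)$ under which every $q_c$ with $c\in\mathcal C_z$ is covered with probability at least $1/6$. Let $\bar\nu=\sum_{a,b}\omega(a,b)\,\nu_{ab}$. For each such $c$, the measure $6\bar\nu$ dominates a convex combination of measures that cover $q_c$. Convexity gives $D(q_c\|\bar\nu)\le2+\log6<4$. Since $|\bar\nu|\le z$, we may take $Q_z=\bar\nu/|\bar\nu|$. ∎

**Step 4: The rule.** Let $z_k=2^kN/\log N$ for $k\ge0$. The receiver outputs
$$Q=\tfrac12Q_{\rm env}+\sum_{k\ge0}2^{-k-2}Q_{z_k}.$$
Let $\zeta$ be the cost of the true ordering.

Suppose first that the true ordering is admissible. Take the least $k\ge0$ with $z_k\ge\zeta$, so that $2^k\le1+2\zeta/z_0$. The index of $P_n$ in the received list belongs to $\mathcal C_{z_k}$. By Lemma 5,
$$D(P_n\|Q)\le(k+2)\log2+4+\log z_k\le\log z_0+6+2\log(1+2\zeta/z_0).$$
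The right side is always positive. By Lemma 4(c) and Jensen's inequality, its expectation is at most $\log z_0+6+2\log(1+2C_1)$.

If the true ordering is not admissible, we use
$$D(P_n\|Q)\le\log(2S)\le\log2+\log N+S/N.$$
By Lemmas 2(a) and 3, this event contributes at most $\log2+40(\log N)/N+1<17$ to the expectation.

Adding the two contributions gives
$$\mathbb E\,D(P_n\|Q)\le\log\frac N{\log N}+23+2\log(1+2C_1),$$
which proves the theorem. ∎
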